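\documentclass[letterpaper,11pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title[A short proof of the discretization error bound]{A short proof of the
discretization error bound for regularized reinforcement learning, uniform in the temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Pham, Zhang and Zhu estimated the loss incurred when the optimal policy of an
entropy-regularized Markov decision process, with time step $h$ and temperature $\lambda$,
is used to control the underlying diffusion. We give a short proof of their theorem.
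Written in terms of the driftless diffusion, the discrete and continuous Bellman equations
differ only in one linear operator, and Duhamel's formula bounds the difference.
The argument also removes the factor $\lambda^{-N}$ from their bound, where $N$ is the
dimension of the action space, and applies to every positive discount rate.
\end{abstract}

\maketitle

\textit{Key words:} entropy regularization, controlled diffusions, feedback policies,
time discretization, Duhamel's formula.

\medskip

\textit{AMS subject classifications:} 93E20, 60J60, 49L20.

\tableofcontents

\section{Introduction}

This paper concerns the control of a nondegenerate diffusion through its drift, over an
infinite horizon with discount rate $\beta$. A reinforcement learning (RL) algorithm that
observes the state every $h$ units of time solves a different problem. It solves a Markov
decision process (MDP) in which actions are frozen between observations, often with an
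entropy bonus of weight $\lambda$. How much is lost when the optimal policy of this MDP is
used in continuous time?

Pham, Zhang and Zhu \cite{PZZ} bounded the loss by
$C\lambda|\ln\lambda|+C\lambda^{-N}h|\ln h|$ for actions in $\R^N$. They first compare the
discrete and continuous payoffs of a fixed policy, using density estimates for the sampled
process. That comparison costs the supremum of the policy density. They then bound the
optimal densities, which requires derivative estimates in both the state and the action
and produces the factor $\lambda^{-N}$.

We avoid both steps by changing the unknown. Let $R$ be the resolvent of the diffusion with
zero drift, and let $R_h$ be its Riemann sum. Write the continuous and discrete optimal
values as $V=Rg$ and $V_h=R_hg_h$. The two Bellman equations become
\begin{equation}\label{eq:two}
g=M[r+Kg],\qquad g_h=M[r+K_hg_h].
\end{equation}
Here $r$ is the reward, $M$ is the soft maximum over actions, and $K,K_h$ are linear
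operators that involve neither a policy nor $\lambda$. Duhamel's formula shows that $K_h$
is close to $K$ on Lipschitz functions, and also that $g_h$ is Lipschitz uniformly in $h$.
So the solution of each equation almost solves the other, and a verification argument
finishes the proof. Since $M$ is $1$-Lipschitz at every temperature, no negative power of
$\lambda$ appears.

\medskip

\noindent{\bf Contributions.}
Let $V[\pi]$ and $V_h[\pi]$ be the regularized payoffs of a policy $\pi$ in continuous and
discrete time, and let $\pi^*$ and $\pi_h^*$ be the respective optimal policies. Let
$v[\pi]$ be the continuous-time payoff without entropy, and $v$ the classical optimal value.
Definitions are in Section~\ref{sec:prelim}. The hypotheses (H1)--(H3) are those of
\cite{PZZ}, and are recalled in Sections~\ref{sec:linear} and~\ref{sec:classical}. Put
\[
\ell(s):=s(1+|\ln s|).
\]

\begin{theorem}\label{thm:main}
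Assume {\rm(H1)(H2)} and fix $\beta_0,\lambda_0>0$. For all $h\in(0,1]$,
$\lambda\in(0,\lambda_0]$ and $\beta\ge\beta_0$,
\begin{equation}\label{eq:main1}
\|V[\pi_h^*]-V\|_\infty+\|V_h[\pi^*]-V_h\|_\infty+\|V-V_h\|_\infty\le C\ell(h).
\end{equation}
If {\rm(H3)} holds as well, then
\begin{equation}\label{eq:main2}
\|v-V[\pi_h^*]\|_\infty+\|v-v[\pi_h^*]\|_\infty\le C\ell(\lambda)+C\ell(h).
\end{equation}
The constant $C$ depends only on $\beta_0,\lambda_0$, the dimensions and the constants in
the hypotheses.
\end{theorem}

Since $1\le\lambda_0^N\lambda^{-N}$ and $\ell(s)\le3s|\ln s|$ for $s\le\frac12$, this
contains the main theorem of \cite{PZZ} (Theorem~1.1, Corollary~6.3 and Theorem~6.5 there).
Near $s=1$, the expression $s|\ln s|$ in those statements must be read as $\ell(s)$; see the
example in Appendix~\ref{sec:remarks}. Theorem~\ref{thm:main} is stronger in two respects.
It does not require $\beta$ to be large. It also has no factor $\lambda^{-N}$, so the choice
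$\lambda=h$ gives a loss of order $h|\ln h|$, in place of $h^{1/(N+1)}|\ln h|$.

From PDE theory we use only two textbook facts on linear parabolic equations, stated in
Section~\ref{sec:linear}. The solvability and regularity of both Bellman equations, the
optimality of $\pi^*$ and $\pi_h^*$, and the rate in $\lambda$ are all proved below.
The intermediate estimate for arbitrary bounded policies, \cite[Theorem~4.1]{PZZ}, is not
needed and is not reproved.

\medskip

\noindent{\bf Related works.}
For possibly degenerate diffusions, piecewise constant controls approximate the optimal
value at order $1/6$ by Krylov \cite{Kr99}, and at order $1/4$ by Jakobsen, Picarelli and
Reisinger \cite{JPR}. The latter authors obtain order one when the data and the value
function are smooth. The exploratory control problem was introduced in \cite{WZZ}, and its
limit as $\lambda\to0$ was studied in \cite{TZZ}. Jia, Ouyang and Zhang \cite{JOZ} prove
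weak order one for the sampling of a fixed policy with regular coefficients. Estimates
uniform in the temperature appear for jump control in \cite{Zh}. For the theorem considered
here, we know of no earlier proof other than that of \cite{PZZ}.

Several of our tools are borrowed. Representing a value function through the uncontrolled
semigroup, and absorbing a derivative over a short time interval, are standard in the theory
of mild solutions \cite[Chapter~4]{FGS}. Ma, Wang and Zhang \cite{MWZ} used both to simplify
the analysis of policy iteration for the present continuous-time model. Subtracting a
baseline from the action values and dividing by $h$ goes back to advantage updating
\cite{Ba}; see also \cite{JZ} and \cite[Lemma~3.4]{PZZ}. Lemma~\ref{lem:payoff} is the usual
verification identity, known in RL as the performance difference lemma \cite{KL}. The chain
of inequalities that ends Section~\ref{sec:error} comes from \cite[Theorem~4.3]{PZZ}, and
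the logarithm arises there, as here, from integrating $h/t$. The Laplace-type bound in
Section~\ref{sec:classical} follows \cite{TZZ,HWZ}. What we add is the reduction of the
discretization problem to \eqref{eq:two}, together with the two uniform estimates in
Lemma~\ref{lem:cons} and Proposition~\ref{prop:mdp}.

\medskip

\noindent{\bf Outline.}
Section~\ref{sec:prelim} sets up the control problems. Section~\ref{sec:linear} compares
$K_h$ with $K$, and Section~\ref{sec:optimal} solves \eqref{eq:two}.
Sections~\ref{sec:error} and~\ref{sec:classical} prove \eqref{eq:main1} and
\eqref{eq:main2}. Appendix~\ref{sec:remarks}, which the proof does not use, gives an example
and removes the logarithm in $h$.

\section{Preliminaries}\label{sec:prelim}

\subsection{The classical optimal control problem}
Let $W$ be a $d$-dimensional Brownian motion on a filtered probability space, and let
$U\subset\R^N$ be the action set. The data are $b:\R^d\times U\to\R^d$,
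$\sigma:\R^d\to\R^{d\times d}$ and $r:\R^d\times U\to\R$, and we set $\Sigma=\sigma\sigma^T$.
A \emph{control} is a progressively measurable process $\varpi$ of probability measures on
$U$. Its state process and payoff are
\begin{gather}
dX_t=\int_Ub(X_t,u)\,\varpi_t(du)\,dt+\sigma(X_t)\,dW_t,\qquad X_0=x,\label{eq:sde}\\
v[\varpi](x)=\E\int_0^\infty e^{-\beta t}\int_Ur(X_t,u)\,\varpi_t(du)\,dt.\notag
\end{gather}
The classical value $v$ is the supremum of $v[\varpi]$ over \emph{ordinary} controls, that
is, those of the form $\varpi_t=\delta_{\nu_t}$. We write $X^u$ for the state under the
constant action $u$, and put
\[
P_t^uf(x):=e^{-\beta t}\,\E f(X_t^u).
\]
We denote by $P_t$ the same semigroup with $b$ replaced by $0$. Note that both include the
discount.

\subsection{Relaxed controls}
For a bounded function $q$ and a probability density $p$ on $U$, let
\[
J_p[q]:=\int_U(q-\lambda\ln p)\,p\,du,\qquad
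M[q]:=\lambda\ln\int_Ue^{q/\lambda}\,du,\qquad
G[q]:=e^{(q-M[q])/\lambda}.
\]
If $q$ or $p$ also depends on $x$, these operations are performed for each $x$. The
difference $M[q]-J_p[q]$ is $\lambda$ times the relative entropy of $p$ with respect to the
density $G[q]$. Hence
\begin{equation}\label{eq:gibbs}
J_p[q]\le M[q],\quad\text{with equality for }p=G[q].
\end{equation}
Moreover, $M$ is monotone and $M[q+c]=M[q]+c$ for constants $c$, so
\begin{equation}\label{eq:Mlip}
|M[q]-M[q']|\le\sup_U|q-q'|.
\end{equation}

A control is \emph{relaxed} if each $\varpi_t$ has a density, again denoted by $\varpi_t$.
For such controls, set
\[
V[\varpi](x):=\E\int_0^\infty e^{-\beta t}J_{\varpi_t}[r](X_t)\,dt\in[-\infty,\infty),
\qquad V:=\sup_\varpi V[\varpi].
\]
A \emph{policy} is a Borel family $\pi(x,\cdot)$ of densities on $U$. If $\pi$ is Lipschitz
in $x$ uniformly in $u$, then \eqref{eq:sde} with $\varpi_t=\pi(X_t,\cdot)$ has a unique
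strong solution. This defines $v[\pi]$ and $V[\pi]$.

\subsection{Discretely sampled processes}
Given a policy $\pi$, start from $Y_0=x$. At time $ih$, draw an action $u_i$ from
$\pi(Y_{ih},\cdot)$ using independent randomness, and solve
$dY_t=b(Y_t,u_i)\,dt+\sigma(Y_t)\,dW_t$ up to time $(i+1)h$. The payoff and the value of
the MDP are
\[
V_h[\pi](x):=\E\sum_{i\ge0}he^{-\beta ih}J_\pi[r](Y_{ih}),\qquad V_h:=\sup_\pi V_h[\pi].
\]
The policies in Theorem~\ref{thm:main} are
\begin{equation}\label{eq:policies}
\pi^*:=G[r+b\cdot\nabla V],\qquad \pi_h^*:=G[r+h^{-1}P_h^uV_h].
\end{equation}
Section~\ref{sec:optimal} shows that they are well defined, Lipschitz in $x$, and optimal.

\section{Linear estimates}\label{sec:linear}

The following hypotheses are in force throughout.
\begin{enumerate}
\item[(H1)] The set $U\subset\R^N$ is compact, with volume $|U|>0$.
\item[(H2)] The functions $b,\sigma,r$ are bounded and Lipschitz in all their variables.
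For some $\alpha\in(0,1)$, the functions $\Sigma$ and $b(\cdot,u)$ are bounded in
$C^{2,\alpha}(\R^d)$ uniformly in $u$. Finally, $\Sigma\ge\lambda_{\min}I$ for some
$\lambda_{\min}>0$.
\end{enumerate}
Constants $C$ are as in Theorem~\ref{thm:main}; in particular they do not depend on $h$,
$\lambda$ or $u$. We write $\|f\|_k$ for the norm of $W^{k,\infty}(\R^d)$. Thus $\|f\|_0$ is
the supremum norm, and $\|f\|_1$ adds the Lipschitz constant. For a function of $(x,u)$, we
take the norm in $x$ and then the supremum over $u$. Let
\[
L:=\tfrac12\tr(\Sigma\nabla^2)-\beta,\qquad B^u:=b(\cdot,u)\cdot\nabla .
\]
The generators of $P_t$ and $P_t^u$ are $L$ and $L+B^u$. By (H2),
$\|B^uf\|_k\le C\|f\|_{k+1}$ for $k\le2$.

We need two classical facts about the equation
$\partial_tw=\frac12\tr(\Sigma\nabla^2w)+b\cdot\nabla w$, when its coefficients depend only
on $x$ and are bounded in $C^{1,\alpha}$, and $\Sigma$ is uniformly elliptic.
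\begin{enumerate}
\item[(F1)] \emph{Kolmogorov's equation} \cite[Chapter~6, \S\S4--5]{Fr75}. If $f\in C_b(\R^d)$
and $X$ is the associated diffusion started at $x$, then $w(t,x)=\E f(X_t)$ is continuous for
$t\ge0$ and is a classical solution for $t>0$.
\item[(F2)] \emph{Interior Schauder estimate} \cite[Chapter~3]{Fr64}, \cite[Chapter~8]{Kr96}.
If $w$ is a classical solution in $Q=(0,1]\times\{|x|<1\}$, then $\nabla w\in C^{1,2}(Q)$ and
$|\nabla^kw(1,0)|\le C\sup_Q|w|$ for $k\le3$. Here $C$ depends only on $d$, $\alpha$, the
ellipticity constant and the bound on the coefficients.
\end{enumerate}

\begin{lemma}[Smoothing]\label{lem:smooth}
For $f\in C_b(\R^d)$, $t>0$, $j\in\{0,1\}$ and $j\le k\le3$,
\[
\|P_tf\|_k+\|P_t^uf\|_k\le Ce^{-\beta t}(t\wedge1)^{-(k-j)/2}\|f\|_j.
\]
\end{lemma}

\begin{proof}
It suffices to treat $P_t^u$, since $P_t$ is the case $b=0$. Let $w(t,x)=\E f(X_t^u)$, so
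that $|w|\le\|f\|_0$. For $t\le1$ and a constant $c$, the function
$(s,y)\mapsto w(ts,x+\sqrt t\,y)-c$ solves the equation with coefficients
$\Sigma(x+\sqrt t\,y)$ and $\sqrt t\,b(x+\sqrt t\,y,u)$, which obey the original bounds.
Take $c=0$ if $j=0$, and $c=f(x)$ if $j=1$. Since $\E|X_s^u-X_0^u|\le C\sqrt s$ for $s\le1$,
this function is bounded on $Q$ by $Ct^{j/2}\|f\|_j$. Now (F2) gives
$|\nabla^mw(t,x)|\le Ct^{(j-m)/2}\|f\|_j$ for $m=1,2,3$. For $t>1$, write
$P_t^u=P_1^uP_{t-1}^u$.
\end{proof}

Apply It\^o's formula to $s\mapsto e^{-\beta s}(P_{h-s}f)(X_s^u)$ and let $s\uparrow h$.
This gives Duhamel's formula
\begin{equation}\label{eq:duhamel}
(P_h^u-P_h)f=\int_0^hP_{h-t}^uB^uP_tf\,dt,\qquad f\in C_b(\R^d),
\end{equation}
in which the integrand is $O(t^{-1/2})$ by Lemma~\ref{lem:smooth}.

We can now define the operators in \eqref{eq:two}:
\begin{align*}
Rf&:=\int_0^\infty P_tf\,dt, & Kf(\cdot,u)&:=B^uRf,\\
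R_hf&:=h\sum_{i\ge0}P_{ih}f, & K_hf(\cdot,u)&:=h^{-1}(P_h^u-P_h)R_hf.
\end{align*}
On $C_b(\R^d)$, the operator $R_h$ is the inverse of $h^{-1}(I-P_h)$. If $f$ is bounded and
Lipschitz, Lemma~\ref{lem:smooth} allows us to differentiate $Rf$ twice under the integral, so
\begin{equation}\label{eq:R}
Rf\in C^2,\qquad\|Rf\|_2\le C\|f\|_1,\qquad LRf=\int_0^\infty\partial_tP_tf\,dt=-f.
\end{equation}
The next lemma accounts for the whole discretization error.

\begin{lemma}[Consistency]\label{lem:cons}
For every bounded Lipschitz function $f$,
\[
\|R_hf-Rf\|_0+\|K_hf-Kf\|_0\le C\ell(h)\|f\|_1.
\]
\end{lemma}

\begin{proof}
Assume $\|f\|_1=1$. Let $\theta(t):=h\lceil t/h\rceil-t\in[0,h)$ be the time from $t$ to the
next grid point. Apply \eqref{eq:duhamel} to $P_{ih}f$ and sum over $i\ge0$. This gives the
first of the identities
\begin{equation}\label{eq:key}
K_hf(\cdot,u)=\int_0^\infty P^u_{\theta(t)}B^uP_tf\,dt,\qquad
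R_hf=hf+\int_0^\infty P_{\theta(t)}P_tf\,dt,
\end{equation}
and the second restates the definition of $R_h$. Without the factors $P^u_{\theta(t)}$ and
$P_{\theta(t)}$, the two integrals would be $Kf(\cdot,u)$ and $Rf$.

Let $\phi_t$ be either $B^uP_tf$ or $P_tf$. By Lemma~\ref{lem:smooth},
\[
\|\phi_t\|_0\le Ce^{-\beta t},\qquad\|\phi_t\|_2\le Ce^{-\beta t}(t\wedge1)^{-1}.
\]
Applying $P^u_{\theta(t)}$ or $P_{\theta(t)}$ changes $\phi_t$ by at most $2\|\phi_t\|_0$.
By It\^o's formula, the change is also at most $Ch(\beta\|\phi_t\|_0+\|\phi_t\|_2)$. Using the
first bound for $t\le h$ and the second for $t>h$, we find that both errors are at most
\[
Ch+Ch\int_h^\infty e^{-\beta t}\Big(\beta+\frac1{t\wedge1}\Big)dt\le C\ell(h).\qedhere
\]
\end{proof}

\section{Optimal feedback relaxed controls}\label{sec:optimal}

In this section we solve the two equations \eqref{eq:two}. The following identities connect
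them with the control problems.

\begin{lemma}[Payoff identities]\label{lem:payoff}
Let $f$ be bounded and Lipschitz. For every control $\varpi$, assumed relaxed in
\eqref{eq:idV}, and every policy $\pi$,
\begin{align}
v[\varpi](x)&=Rf(x)+\E\int_0^\infty e^{-\beta t}
\Big(\int_U(r+Kf)(X_t,u)\,\varpi_t(du)-f(X_t)\Big)dt,\label{eq:idv}\\
V[\varpi](x)&=Rf(x)+\E\int_0^\infty e^{-\beta t}
\big(J_{\varpi_t}[r+Kf]-f\big)(X_t)\,dt,\label{eq:idV}\\
V_h[\pi](x)&=R_hf(x)+\E\sum_{i\ge0}he^{-\beta ih}
\big(J_\pi[r+K_hf]-f\big)(Y_{ih}).\label{eq:idVh}
\end{align}
\end{lemma}

\begin{proof}
By \eqref{eq:R} and the definitions,
\[
(L+B^u)Rf=Kf(\cdot,u)-f,\qquad h^{-1}(P_h^u-I)R_hf=K_hf(\cdot,u)-f.
\]
Apply It\^o's formula to $e^{-\beta t}Rf(X_t)$, and sum the expected increments of
$e^{-\beta ih}R_hf(Y_{ih})$. We obtain
\begin{align*}
0&=Rf(x)+\E\int_0^\infty e^{-\beta t}\int_U(Kf-f)(X_t,u)\,\varpi_t(du)\,dt,\\
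0&=R_hf(x)+\E\sum_{i\ge0}he^{-\beta ih}\int_U(K_hf-f)(Y_{ih},u)\,\pi(Y_{ih},u)\,du.
\end{align*}
Add these to the definitions of the payoffs.
\end{proof}

The discount weights have bounded mass: both $1/\beta$ and $h/(1-e^{-\beta h})$ are at most
$1+1/\beta_0$.

\begin{proposition}[Solution and regularity of the MDP]\label{prop:mdp}
There is a function $g_h$ such that
\[
g_h=M[r+K_hg_h],\qquad\|g_h\|_1+\|K_hg_h\|_1\le C.
\]
Moreover, $\pi_h^*=G[r+K_hg_h]$ is Lipschitz in $x$, and $V_h=V_h[\pi_h^*]=R_hg_h$.
\end{proposition}

\begin{proof}
\noindent{\bf Step 1. Existence.}
By \eqref{eq:Mlip}, the Bellman operator $Tw:=hM[r+h^{-1}P_h^uw]$ is a contraction of
$C_b(\R^d)$ with ratio $e^{-\beta h}$. Since $\|T0\|_0\le Ch$, its fixed point $w$ satisfies
$\|w\|_0\le C$. Put $g_h:=h^{-1}(w-P_hw)$, so that $w=R_hg_h$. As $P_hw$ does not depend on $u$,
\[
g_h=M[r+h^{-1}(P_h^u-P_h)w]=M[r+K_hg_h].
\]

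\noindent{\bf Step 2. Lipschitz bound.}
Let $m:=\|K_hg_h\|_1=h^{-1}\|(P_h^u-P_h)w\|_1$. Lemma~\ref{lem:smooth} and \eqref{eq:Mlip} give
\begin{equation}\label{eq:crude}
m\le Ch^{-3/2}<\infty,\qquad\|g_h\|_1\le C(1+m).
\end{equation}
For $\tau=nh\le1$ with $n\ge1$ an integer, we have $w=h\sum_{i<n}P_{ih}g_h+P_\tau w$.
Applying \eqref{eq:duhamel} to each term yields
\[
K_hg_h(\cdot,u)=\int_0^\tau P^u_{\theta(t)}B^uP_tg_h\,dt
+\frac1h\int_0^hP^u_{h-t}B^uP_{\tau+t}w\,dt.
\]
By Lemma~\ref{lem:smooth}, $\|P_s^uB^u\phi\|_1\le C\|\phi\|_2$ for all $s\ge0$. The same lemma
gives $\|P_tg_h\|_2\le Ct^{-1/2}\|g_h\|_1$ in the first integral, and
$\|P_{\tau+t}w\|_2\le C/\tau$ in the second. Therefore
\[
m\le C_1\sqrt\tau\,(1+m)+C_1/\tau,
\]
where $C_1\ge1$ is independent of $h,\lambda$ and $\tau$. Let $\tau_0:=(2C_1)^{-2}$.
If $h\le\tau_0$, choose $n$ so that $\tau\in[\tau_0/2,\tau_0]$, and conclude that
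$m\le1+4C_1/\tau_0$. If $h>\tau_0$, then \eqref{eq:crude} already gives $m\le C$.
In both cases $\|g_h\|_1\le C$ follows.

\smallskip
\noindent{\bf Step 3. Verification.}
By \eqref{eq:gibbs} and \eqref{eq:idVh} with $f=g_h$, every policy satisfies $V_h[\pi]\le w$,
with equality for $\pi=G[r+K_hg_h]$. Thus $V_h=w$. This policy is the $\pi_h^*$ of
\eqref{eq:policies}, because $G$ ignores terms independent of $u$. It equals
$e^{(r+K_hg_h-g_h)/\lambda}$, so it is Lipschitz in $x$ by Step~2.
\end{proof}

Letting $h\to0$ now solves the continuous problem.

\begin{proposition}[Solution and regularity of the relaxed problem]\label{prop:cont}
There is a function $g$ such that
\[
g=M[r+Kg],\qquad\|g\|_1\le C.
\]
Moreover, $\pi^*=G[r+Kg]$ is Lipschitz in $x$, $V=V[\pi^*]=Rg$, and $\|V\|_2\le C$.
\end{proposition}

\begin{proof}
By the Arzel\`a--Ascoli theorem, $g_h\to g$ locally uniformly along some sequence $h\to0$, and
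$\|g\|_1\le C$. Then $Rg_h\to Rg$ pointwise by dominated convergence. The gradients converge
too, since $\|Rg_h\|_2\le C$ by \eqref{eq:R}. Together with Lemma~\ref{lem:cons}, this shows
that $K_hg_h(x,\cdot)\to Kg(x,\cdot)$ uniformly on $U$ for each $x$. Hence $g=M[r+Kg]$ by
\eqref{eq:Mlip}.

Since $\|Rg\|_2\le C$, the policy $G[r+Kg]$ is Lipschitz in $x$. By \eqref{eq:gibbs} and
\eqref{eq:idV} with $f=g$, every relaxed control satisfies $V[\varpi]\le Rg$, with equality for
this policy. So $V=Rg$ and $Kg=b\cdot\nabla V$, and the policy is $\pi^*$.
\end{proof}

\section{Error estimates}\label{sec:error}

We now evaluate each optimal policy in the other model.

\begin{proof}[Proof of \eqref{eq:main1}]
By \eqref{eq:gibbs} and the two propositions,
\[
J_{\pi_h^*}[r+K_hg_h]=g_h,\qquad J_{\pi^*}[r+Kg]=g.
\]
Exchange $K$ and $K_h$ in these identities. The entropy terms do not change, and each policy
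has total mass one. So Lemma~\ref{lem:cons} gives
\[
\|J_{\pi_h^*}[r+Kg_h]-g_h\|_0+\|J_{\pi^*}[r+K_hg]-g\|_0\le C\ell(h).
\]
Insert this in \eqref{eq:idV} with $f=g_h$, and in \eqref{eq:idVh} with $f=g$, to get
\[
\|V[\pi_h^*]-Rg_h\|_0+\|V_h[\pi^*]-R_hg\|_0\le C\ell(h).
\]
By Lemma~\ref{lem:cons} again, we may replace $Rg_h$ by $R_hg_h=V_h$, and $R_hg$ by $Rg=V$. Thus
\[
\varepsilon:=\|V[\pi_h^*]-V_h\|_0+\|V_h[\pi^*]-V\|_0\le C\ell(h).
\]
Since $V$ and $V_h$ are suprema,
\[
V-\varepsilon\le V_h[\pi^*]\le V_h\le V[\pi_h^*]+\varepsilon\le V+\varepsilon.
\]
Each of the three terms in \eqref{eq:main1} is therefore at most $2\varepsilon$.
\end{proof}

\section{Convergence to the classical optimal control}\label{sec:classical}

To compare the soft maximum with the maximum, we add a hypothesis on the action set.
\begin{enumerate}
\item[(H3)] Each point of $U$ is the vertex of a solid cone contained in $U$, whose opening and
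height do not depend on the point.
\end{enumerate}
We use only the following consequence: there is $c>0$ such that every ball of radius
$\rho\le1$ centered in $U$ meets $U$ in a set of volume at least $c\rho^N$.

\begin{proof}[Proof of \eqref{eq:main2}]
Let $q:=r+Kg=r+b\cdot\nabla V$ and $\bar q(x):=\max_Uq(x,\cdot)$. Since $\|V\|_2\le C$, the
function $q$ is $C$-Lipschitz in $(x,u)$. Bound the integral in $g=M[q]$ from below by
restricting it to the ball of radius $\rho=\lambda\wedge1$ around a maximizer. This gives the
first of the inequalities
\[
\bar q-C\rho+\lambda\ln(c\rho^N)\le g\le\bar q+\lambda\ln|U|,
\]
and the second is immediate. Hence $\|g-\bar q\|_0\le C\ell(\lambda)$. By \eqref{eq:idv} with
$f=g$, every control satisfies $v[\varpi]\le V+C\ell(\lambda)$. In particular,
\[
v\le V+C\ell(\lambda),\qquad v[\pi_h^*]\le V+C\ell(\lambda).
\]

For a lower bound on $v$, let $a(x)$ be a Borel maximizer of $q(x,\cdot)$, for instance the
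lexicographically smallest. Given $\delta\in(0,1)$, construct the ordinary control
$\nu_t=a(X_{\delta\lfloor t/\delta\rfloor})$ one interval at a time. As $q$ and $\bar q$ are
Lipschitz in $x$, we have $\E[\bar q(X_t)-q(X_t,\nu_t)]\le C\sqrt\delta$. Using \eqref{eq:idv}
and letting $\delta\to0$, we obtain
\[
v\ge V-C\ell(\lambda).
\]
Finally, \eqref{eq:gibbs} applied to the zero function shows that the entropy bonus is at most
$\lambda\ln|U|$. With \eqref{eq:main1}, this gives
\[
v[\pi_h^*]\ge V[\pi_h^*]-C\lambda\ge V-C\ell(h)-C\lambda.
\]
Thus $v$, $v[\pi_h^*]$ and $V[\pi_h^*]$ all lie within $C\ell(\lambda)+C\ell(h)$ of $V$.
This proves \eqref{eq:main2} and completes the proof of Theorem~\ref{thm:main}.
\end{proof}

\appendix

\section{Remarks}\label{sec:remarks}

We begin with an example. Take $b=0$, $r=0$, $\sigma=I$ and $U=[0,e]$. Both optimal policies
are uniform, and
\[
v=0,\qquad V=V[\pi_h^*]=\frac\lambda\beta,\qquad
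V_h=\frac{\lambda h}{1-e^{-\beta h}}\ge V+\frac{\lambda h}2.
\]
So $\ell(s)$ cannot be replaced by $s|\ln s|$ near $s=1$, either for $s=h$ or for $s=\lambda$.
The example also shows that the order in \eqref{eq:main1} cannot be better than $h$.
A closer look at \eqref{eq:key} attains this order.

\begin{proposition}[Removing the logarithm]\label{prop:sharp}
If $C$ is allowed to depend on $\beta$, then Lemma~\ref{lem:cons}, and hence
Theorem~\ref{thm:main}, hold with $h$ in place of $\ell(h)$.
\end{proposition}

\begin{proof}
Let $\|f\|_1=1$. For $R_hf-Rf$, repeat the proof of Lemma~\ref{lem:cons} with the integrable
bound $\|P_tf\|_2\le Ce^{-\beta t}(t\wedge1)^{-1/2}$.

For $K_hf-Kf$, note that the third derivatives cancel in $A^u:=(L+B^u)B^u-B^uL$. So $A^u$ is an
operator of second order with bounded coefficients. For $t>0$ and $0\le\theta\le h$, It\^o's
formula for $s\mapsto e^{-\beta s}(B^uP_{t+\theta-s}f)(X_s^u)$ gives
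\[
\|P_\theta^uB^uP_tf-B^uP_{t+\theta}f\|_0
=\Big\|\int_0^\theta P_s^uA^uP_{t+\theta-s}f\,ds\Big\|_0
\le Che^{-\beta t}(t\wedge1)^{-1/2}.
\]
Fix $(x,u)$ and let $F(t):=B^uP_tf(x)$. Taking $\theta=\theta(t)$ and using \eqref{eq:key}, we get
\[
\Big|K_hf(x,u)-h\sum_{i\ge1}F(ih)\Big|\le Ch,\qquad\text{while}\quad Kf(x,u)=\int_0^\infty F\,dt.
\]
For $0<s<t$ we have $F'(t)=B^uP_{t-s}LP_sf(x)$. Differentiating again and taking $s=t/2$ gives
$F''(t)=B^u(LP_{t/2})^2f(x)$. By Lemma~\ref{lem:smooth},
$\|LP_s\phi\|_1\le Ce^{-\beta s}(s\wedge1)^{-1}\|\phi\|_1$, and so
$|F''(t)|\le Ce^{-\beta t}(t\wedge1)^{-2}$. Also $|F|\le C$. The midpoint rule on the intervals
$[ih-\frac h2,ih+\frac h2]$ now yields
\[
\Big|h\sum_{i\ge1}F(ih)-\int_0^\infty F\,dt\Big|
\le\int_0^{h/2}|F|\,dt+\frac{h^2}8\int_{h/2}^\infty|F''|\,dt\le Ch.\qedhere
\]
\end{proof}

In particular, under (H1)--(H3) and for $\lambda\le h^2$, we have
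$\|v-v[\pi_h^*]\|_\infty\le Ch$. The exponent $1/(N+1)$ discussed in \cite[Remark~6.1]{PZZ} is
therefore not a limitation of the regularized MDP.

\end{document}
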